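# When Minimal Elements Solve the Vector Complementarity Problem in Ordered Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an ordered Banach space with weakly compact order intervals, and let $Y$ be ordered by a solid cone. Let $T:X\to L(X,Y)$ be continuous, bounded on order intervals, and of type $(S)_+$ there; continuity suffices if the intervals are norm compact. We prove that the minimal feasible points solve the vector complementarity problem, for every obstacle and every constant perturbation, if and only if $T$ satisfies a sign condition on disjoint positive vectors. Neither a lattice order nor monotonicity is assumed. For strictly monotone, coercive, hemicontinuous maps on a reflexive space with any closed pointed reproducing cone, we prove that every feasible point majorizes a solution, for all data, if and only if the same sign condition holds and the space is a vector lattice.

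## 1. INTRODUCTION

C. W. Cryer and M. A. H. Dempster [7] studied coercive linear operators of type Z on a Hilbert space which is a vector lattice. They showed that the solution of the complementarity problem is the least element of the feasible set, and therefore solves a linear program. R. C. Riddell [16] reached the same conclusion for strictly monotone Z-maps on Banach lattices. For the orthant of $\mathbb R^n$, the connection between least elements and sign conditions goes back to R. W. Cottle and A. F. Veinott [6] and A. Tamir [18].

G.-Y. Chen and X.-Q. Yang [5] introduced the vector complementarity problem. They sought to carry these equivalences over to general ordered Banach spaces, with weak minimal elements in place of least elements. Their results on this question, like those of [19], obtain minimal elements from solutions that are assumed to exist. The scalar theory is useful in the opposite direction, where one finds a solution by descending in the feasible set. The later least element theorems for complementarity problems known to us, scalar [17] or vector [8], return to lattices and give sufficient conditions. See the surveys [2, 10].

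In this paper we give necessary and sufficient conditions, with the obstacle and the constant term of the problem allowed to vary.

In Section 2 we assume that order intervals are weakly compact and that $T$ is admissible (Definition 2.1). We show that minimal elements always solve the problem exactly when $T$ is a Z-map, in a sense that needs no lattice. The theorem covers every continuous map on every closed pointed convex cone in $\mathbb R^n$. In Section 3 we show, in the same setting, that a minimal element for a Z-map lies on a face of the cone which is a lattice cone. The whole cone need not be one, and the Zariski decomposition on an algebraic surface is an example. In Section 4 we deduce, for solid cones, that feasibility gives a common solution of the five problems of [5]. We also show that this can fail without the Z-condition.

Section 5 treats arbitrary reproducing cones in reflexive spaces, such as those of Sobolev spaces, for strictly monotone coercive maps. Here the lattice property turns out to be necessary. The closest precedents are the theorem of G. Isac and A. B. Németh [12] on isotone projections in Hilbert space, the work of A. Ancona [1] on coercive bilinear forms, and that of N. Kenmochi and Y. Mizuta [13] on gradients in function spaces. We claim no novelty for the linear scalar case of that section.

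Throughout, $(X,C)$ and $(Y,P)$ are nonzero real Banach spaces ordered by closed pointed convex cones, and $\operatorname{int}P\ne\emptyset$. We put $[x,y]=(x+C)\cap(y-C)$, and we call $C$ reproducing if $C-C=X$. The value of a linear map $l$ at $x$ is written $(l,x)$ or $l(x)$. Inequalities in $X^*$ refer to the dual cone $C^*$.

Fix $e\in\operatorname{int}P$ and let
$$B=\{s\in P^*\mid s(e)=1\}.$$
This set is bounded. The separation theorem gives the following facts:

- $y\in P$ iff $s(y)\ge0$ for all $s\in B$;
- a convex set misses $-\operatorname{int}P$ iff some $s\in B$ is nonnegative on it.

For $l\in L(X,Y)$ we write $l_s=s\circ l$. For $\varphi\in X^*$ we denote by $e\otimes\varphi$ the map $x\mapsto\varphi(x)e$. Thus $(e\otimes\varphi)_s=\varphi$ for every $s\in B$.

Let $T:X\to L(X,Y)$. By *data* we mean an obstacle $a\in X$ and an operator $Q\in L(X,Y)$. The feasible set is
$$\mathcal F=\{x\ge a\mid (T(x)-Q,c)\notin-\operatorname{int}P,\ \text{all }c\in C\}=\bigcup_{s\in B}\mathcal F_s,$$
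where $\mathcal F_s=\{x\ge a\mid T_s(x)\ge Q_s\}$. A point of $\mathcal F$ is *minimal* if it majorizes no other point of $\mathcal F$. We consider the following problems.

**(VCP)** Find $x\in\mathcal F$ such that $(T(x)-Q,x-a)\notin\operatorname{int}P$.

**(VVIP)** Find $x\ge a$ such that $(T(x)-Q,y-x)\notin-\operatorname{int}P$ for all $y\ge a$.

**(CP)$_s$** Find $x\in\mathcal F_s$ such that $(T_s(x)-Q_s,x-a)=0$.

For $a=0$ and $Q=0$, the first two are the weak vector complementarity problem and the vector variational inequality of [5]. By separation, $x$ solves (VVIP) iff it solves (CP)$_s$ for some $s\in B$. In that case it also solves (VCP). If $T$ is affine, a translation absorbs $a$ into $Q$. For nonlinear $T$, the variation of $a$ is part of our statements.

**Definition 1.1.** Vectors $h,k\in C$ are *disjoint*, written $h\perp k$, if $[0,h]\cap[0,k]=\{0\}$. The map $T$ is a *Z-map* if
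$$(T(x+h)-T(x),k)\le0\qquad\text{for all }x\in X\text{ and all }h\perp k .$$

Disjointness passes to positive multiples and to smaller positive vectors. In a vector lattice it means $h\wedge k=0$, and for $Y=\mathbb R$ we recover Riddell's condition.

*Remark.* The implication we study is "minimal element $\Rightarrow$ solution". Two natural variants cannot hold for all data.

(1) Suppose $\dim Y\ge2$ and $C\neq\{0\}$. Take distinct $s_1,s_2\in B$ and points $a\le x_1\le x_2$ with $x_1\ne x_2$. Choose $Q$ with $Q_{s_i}=T_{s_i}(x_i)$. Then $x_2$ solves (VVIP) and is not minimal.

(2) Suppose $\operatorname{int}C\neq\emptyset$ and $h\ne0$ is a boundary point of $C$. Take $r\in C^*$ with $r(h)>0$, and put $Q=T(a+h)-e\otimes r$. Then $a+h$ is weakly minimal (see Section 4) and does not solve (VCP).

## 2. THE SOLUTION OF THE VECTOR COMPLEMENTARITY PROBLEM BY MINIMAL ELEMENTS

In this section the order intervals of $X$ are weakly compact. This holds in reflexive spaces with bounded order intervals, and in Banach lattices with order continuous norm. For $T$ we use a version of Browder's condition $(S)_+$.

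**Definition 2.1.** $T$ is *admissible* if it is continuous, bounded on order intervals, and satisfies the following condition.

(S) If a sequence $x_n$ in an order interval converges weakly to $x$, and
$$\limsup_n\,(T_{s_n}(x_n)-T_{s_n}(x),x_n-x)\le0$$
for some $s_n\in B$, then $x_n\to x$ in norm.

If the order intervals are norm compact, every continuous map is admissible. This is the case in finite dimensions, in $c_0$, and, for $1\le p<\infty$, in $\ell^p$ and the self-adjoint Schatten classes. In any space, (S) holds if $(T(x)-T(y),x-y)\ge\gamma\|x-y\|^2e$ for some $\gamma>0$.

**Theorem 2.1.** *Let the order intervals of $X$ be weakly compact and let $T$ be admissible. The following are equivalent:*

(i) *for all data, every minimal element of $\mathcal F$ solves* (VCP);

(ii) *for all data, every minimal element of $\mathcal F$ solves* (VVIP);

(iii) *for all data and all $s\in B$, the set $\mathcal F_s$, if nonempty, has a least element, and this element solves* (CP)$_s$;

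(iv) *$T$ is a Z-map.*

We divide the proof into two lemmas and two propositions. We use the Eberlein–Šmulian theorem in the following form [15, Section 2.8]: every point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set.

The first lemma takes the place of the lattice operations.

**Lemma 2.1.** *Let the order intervals of $X$ be weakly compact.*

(1) *A monotone net in an order interval converges in norm. Hence every nonempty closed subset of an order interval has minimal and maximal elements.*

(2) *For $h,k\in C$ there is $w\in[0,h]\cap[0,k]$ with $h-w\perp k-w$.*

(3) *Let $H\subset C$ and $\varphi\in X^*$. Suppose that $\varphi\ge0$ on $[0,h]$ for each $h\in H$, and that $\varphi(c)\ge0$ for each $c\in C$ disjoint from all members of $H$. Then $\varphi\in C^*$.*

*Proof.* (1) This is classical, and we recall the argument. There is $\kappa$ such that $0\le x\le y$ implies $\|x\|\le\kappa\|y\|$. Otherwise we could find $0\le x_n\le y_n$ with $\|y_n\|\le2^{-n}$ and $\|x_n\|\ge n$, and $[0,\sum y_n]$ would be unbounded.

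Let $x$ be a weak cluster point of an increasing net $x_\alpha$ in an order interval. Then $x\ge x_\alpha$ for all $\alpha$. By Mazur's theorem, some convex combination $w$ of the $x_\alpha$ satisfies $\|x-w\|<\varepsilon$. Eventually $w\le x_\alpha\le x$, so $\|x-x_\alpha\|\le\kappa\varepsilon$. Decreasing nets are treated in the same way. The second assertion follows from Zorn's lemma.

(2) Take a maximal element of $[0,h]\cap[0,k]$.

(3) Given $c\in C$, let $w$ be a minimal element of $\{w\in[0,c]\mid\varphi(w)\le\varphi(c)\}$. If $d\in[0,w]\cap[0,h]$ with $h\in H$, then $w-d$ belongs to the same set, so $d=0$. Thus $w$ is disjoint from all members of $H$, and $\varphi(c)\ge\varphi(w)\ge0$. ∎

For continuous $T$, the sets $\mathcal F$ and $\mathcal F_s$ are closed. Applying (1) to $\mathcal F\cap[a,u]$, we see that *every feasible point $u$ majorizes a minimal element*. Hence (i) and (ii) say that every feasible point majorizes a solution.

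**Lemma 2.2.** *Under the hypotheses of Theorem 2.1, let $A=T_s-Q_s$ and $a\le u$. There is $z\in[a,u]$ such that $(A(z),y-z)\ge0$ for all $y\in[a,u]$.*

*Proof.* We use the usual Galerkin argument. For a nonempty finite set $G\subset[a,u]$, put
$$W_G=\{x\in[a,u]\mid(A(x),y-x)\ge0,\ \text{all }y\in G\}.$$
The Hartman–Stampacchia theorem [11], applied on the convex hull of $G$, shows that $W_G\ne\emptyset$. By weak compactness, some point $z$ lies in the weak closure of every $W_G$.

Given $y\in[a,u]$, choose $x_n\in W_{\{z,y\}}$ converging weakly to $z$. Then
$$(A(x_n)-A(z),x_n-z)\le-(A(z),x_n-z)\to0,$$
so $x_n\to z$ in norm by (S). Now pass to the limit in $(A(x_n),y-x_n)\ge0$. ∎

**Proposition 2.1.** *In Theorem 2.1,* (iv) *implies* (iii).

*Proof.* Put $A=T_s-Q_s$ and let $x,y\in\mathcal F_s$. By Lemma 2.1(2) we can write
$$x=z+h,\qquad y=z+k,\qquad z\ge a,\qquad h\perp k.$$
If $c\perp h$, then $(A(z),c)\ge(A(x),c)\ge0$. If $c\in[0,h]$, then $c\perp k$, so $(A(z),c)\ge(A(y),c)\ge0$. Lemma 2.1(3) gives $z\in\mathcal F_s$.

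Thus $\mathcal F_s$ is directed downward. Its part below a fixed element is a decreasing net in an order interval. The limit $u$ of this net is the least element of $\mathcal F_s$.

Now take $z\in[a,u]$ as in Lemma 2.2. Then $A(z)\ge0$ on $[0,u-z]$. If $c\perp u-z$, then $(A(z),c)\ge(A(u),c)\ge0$. Lemma 2.1(3) again gives $z\in\mathcal F_s$, so $z=u$. The choice $y=a$ in Lemma 2.2 yields $(A(u),u-a)\le0$. Hence $u$ solves (CP)$_s$. ∎

For the converse we must deal with the fact that the two conditions in (VCP) may be realized by different elements of $B$, neither of which can be prescribed. We choose the data so that this does not matter.

**Proposition 2.2.** *In Theorem 2.1,* (i) *implies* (iv).

*Proof.* Fix $x\in X$, $h\perp k$ and $s\in B$, and put $\delta=T_s(x+h)-T_s(x)$. We must show that $\delta(k)\le0$.

For $\ell\in C^*$ consider the data
$$a=x,\qquad Q=T(x)+e\otimes(\delta-\ell).$$
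Since $T_s(x+h)-Q_s=\ell$, the point $x+h$ is feasible. It therefore majorizes a solution $x+d$ of (VCP). Thus $d\in[0,h]$, and there are $\sigma,\tau\in B$ such that
$$\delta(k)\le\ell(k)+(T_\sigma(x+d)-T_\sigma(x),k),\tag{2.1}$$
$$(T_\tau(x+d)-T_\tau(x),d)+\ell(d)\le\delta(d).\tag{2.2}$$
Given $\varepsilon>0$, we shall choose $\ell$ so that $\ell(k)\le\varepsilon$ and $\|d\|<\varepsilon$.

Let $D$ be the set of all $d\in[0,h]$ with $\|d\|\ge\varepsilon$ which satisfy
$$(T_\tau(x+d)-T_\tau(x),d)\le\delta(d)\quad\text{for some }\tau\in B.$$
By (S), no sequence in $D$ converges weakly to $0$. Hence $0$ is not in the weak closure of $D$. So there are $\varphi_1,\dots,\varphi_m\in X^*$ such that $D$ is covered by the sets
$$K_j=\{d\in[0,h]\mid\varphi_j(d)\ge1\}.$$
Since $T$ is bounded on $[x,x+h]$, there is $M>0$ such that
$$\delta(d)-(T_\tau(x+d)-T_\tau(x),d)<M\qquad\text{for all }d\in[0,h],\ \tau\in B.$$

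Put $N=mM/\varepsilon$. Each $K_j$ is convex and weakly compact. It misses the closed convex set $Nk-C$, because $h\perp Nk$ and $0\notin K_j$. If $K_j\neq\emptyset$, strict separation gives $\ell_j\in C^*$ with
$$\min_{K_j}\ell_j=1>N\ell_j(k).$$
If $K_j=\emptyset$, put $\ell_j=0$.

Let $\ell=M\sum_j\ell_j$. Then $\ell(k)\le\varepsilon$, and $\ell\ge M$ on $D$. For this $\ell$, inequality (2.2) gives $\ell(d)<M$, so $d\notin D$. Since $\ell(d)\ge0$, the same inequality and the definition of $D$ now force $\|d\|<\varepsilon$.

Let $\varepsilon\to0$ in (2.1). The continuity of $T$ and the boundedness of $B$ give $\delta(k)\le0$. ∎

*Proof of Theorem 2.1.* A minimal element of $\mathcal F$ lies in some $\mathcal F_s$. Under (iii) it must be the least element of that set. So (iii) implies (ii), and clearly (ii) implies (i). The two propositions complete the proof. ∎

## 3. THE LATTICE STRUCTURE AT A MINIMAL ELEMENT

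In this section we show that the Z-condition produces a lattice at each minimal element. The order intervals of $X$ are again weakly compact.

A *face* of $C$ is a convex subcone $E$ such that $[0,h]\subset E$ for all $h\in E$. We call it a *lattice face* if $E-E$, ordered by $E$, is a vector lattice. The face generated by $h\in C$ is $\bigcup_{t>0}[0,th]$.

**Definition 3.1.** A vector $v\in C$ is *crossed* if $v=h_1+h_2=k_1+k_2$ with $h_i,k_j\in C$ and $h_i\perp k_j$ for all $i,j$.

**Lemma 3.1.** *A face $E$ containing no nonzero crossed vector is a lattice face.*

*Proof.* Let $u\in E-E$. By Lemma 2.1(2), every upper bound of $\{u,0\}$ in $E-E$ majorizes an upper bound $h$ with $h\perp h-u$. It suffices to show that there is only one such $h$.

Let $h,h'$ be two of them, and put $k=h-u$ and $k'=h'-u$. Apply Lemma 2.1(2) to the pairs $h,h'$ and $k,k'$. Subtracting the common parts leaves vectors $h_1\perp h_1'$ and $k_1\perp k_1'$ in $E$. Since $h-h'=k-k'$, we have
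$$h_1+k_1'=h_1'+k_1 .$$
Moreover $h_1\perp k_1$ and $h_1'\perp k_1'$. So this vector is crossed, and hence zero. It follows that $h=h'$. ∎

**Lemma 3.2.** *If $T$ is a Z-map and $v$ is crossed, then $T_s(x+v)\le T_s(x)$ for all $x\in X$ and $s\in B$.*

*Proof.* Put $\varphi=T_s(x)-T_s(x+v)$. If $c$ is disjoint from $h_1$ and $h_2$, then $\varphi(c)\ge0$, as we see by adding $h_1$ and $h_2$ to $x$ one at a time. If $c\in[0,h_i]$, then $c$ is disjoint from $k_1$ and $k_2$, and the same argument applies. Now use Lemma 2.1(3). ∎

**Theorem 3.1.** *Let the order intervals of $X$ be weakly compact and let $T$ be a Z-map.*

(1) *For all data and every minimal element $z$ of $\mathcal F$, the face generated by $z-a$ is a lattice face.*

(2) *Suppose that, for some $s\in B$, the map $T_s$ is strictly monotone, or $(T_s(x),x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $C-C$ is a vector lattice.*

*Proof.* (1) Let $v$ be a crossed vector in this face. After scaling, $v\le z-a$. By Lemma 3.2 the point $z-v$ is feasible, so $v=0$. Now apply Lemma 3.1.

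(2) If $v$ is crossed, Lemma 3.2 gives $(T_s(tv)-T_s(0),tv)\le0$ for all $t>0$. Either hypothesis forces $v=0$. Apply Lemma 3.1 with $E=C$. ∎

In finite dimensions, every positive vector is a finite sum of vectors on extreme rays. Vectors on different extreme rays are disjoint, and decompositions of two disjoint vectors cannot share a ray. Hence $T$ is a Z-map iff
$$(T(x+h)-T(x),k)\le0\quad\text{for all }x\text{ and all }h,k\text{ on different extreme rays}.\tag{3.1}$$

**Example 3.1.** Let $C$ be a Lorentz cone of dimension at least $3$, or the cone of positive semidefinite matrices of order at least $2$. Every extreme ray is a limit of other extreme rays, so (3.1) extends to all $h,k\in C$. By Theorem 2.1, the only continuous maps for which minimal elements always solve (VCP) are those with every $T_s$ order reversing. For such a map, $a$ itself is feasible whenever $\mathcal F\ne\emptyset$.

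**Example 3.2.** Let $n\ge4$, and let $C\subset\mathbb R^3$ be generated by the vectors $g_j=(\cos(2\pi j/n),\sin(2\pi j/n),1)$. Take $Y=\mathbb R$ and
$$(T(x),y)=x_1y_1+x_2y_2-\gamma x_3y_3,\qquad\cos(2\pi/n)\le\gamma<1.$$
Then (3.1) holds and $(T(g_j),g_j)>0$. So the least element theory holds on a cone which is not a lattice cone, for a map which is not order reversing.

**Example 3.3.** Let $X$ be the real Néron–Severi space of a smooth projective surface. Let $C$ be the closed cone generated by the classes of irreducible curves, and let $(T(x),y)=-x\cdot y$ be minus the intersection form.

Every extreme ray of $C$ is a limit of rays spanned by irreducible curves, and different irreducible curves intersect nonnegatively. Hence (3.1) holds. For $D\in C$, $a=0$ and $Q=T(D)$, the feasible set is
$$\{N\in C\mid D-N\text{ is nef}\},$$
and it contains $D$. By Theorem 2.1 it has a least element $N$, and $(D-N)\cdot N=0$. By Theorem 3.1, $N$ lies on a simplicial face.

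This is the known decomposition of O. Zariski [20] and T. Fujita [9]. T. Bauer, M. Caibăr and G. Kennedy [4] derive it, for effective divisors, by linear algebra in a space with a distinguished basis. Theorem 2.1 shows that it and the complementarity theory of Z-matrices are instances of one criterion, and that this criterion is also necessary.

## 4. THE EXISTENCE OF A COMMON SOLUTION OF THE FIVE PROBLEMS

In this section $\operatorname{int}C\ne\emptyset$. Following [5], we call $l\in L(X,Y)$ *weak positive* if $x\notin\operatorname{int}C$ implies $(l,x)\notin\operatorname{int}P$. The remaining three problems of [5] are the weak minimal element problem, the vector extremum problem, and the vector unilateral minimization problem for a map $f:X\to Y$.

**(WMEP)** Find $x\in\mathcal F$ such that $x-y\notin\operatorname{int}C$ for all $y\in\mathcal F$.

**(VEP)** Find $x\in\mathcal F$ such that $(l,x-y)\notin\operatorname{int}P$ for all $y\in\mathcal F$.

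**(VUMP)** Find $x\ge a$ such that $f(x)-f(y)\notin\operatorname{int}P$ for all $y\ge a$.

**Theorem 4.1.** *Let the order intervals of $X$ be weakly compact, let $\operatorname{int}C\ne\emptyset$, and let $T$ be an admissible Z-map. If $\mathcal F\ne\emptyset$, then there is a point which solves* (VCP), (VVIP), (WMEP), *and* (VEP) *for every weak positive $l$. If $T-Q$ is the Fréchet derivative of a $P$-convex map $f$, the same point solves* (VUMP).

*Proof.* Let $x$ be a minimal element of $\mathcal F$. It solves (VCP) and (VVIP) by Theorem 2.1. It solves (WMEP), and therefore (VEP). The last assertion follows from (VVIP) and the inequality $f(y)-f(x)\ge(T(x)-Q,y-x)$. ∎

For $Y=\mathbb R$ and strictly monotone $T$, a solution $x$ is minimal without any Z-condition. Indeed, a feasible $u\le x$ satisfies $(T(x)-T(u),x-u)\le0$. One might therefore expect that, in the vector case, at least one solution of (VVIP) is weakly minimal. This is false even for two strictly convex quadratic criteria and a lattice order.

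**Example 4.1.** Let $X=\mathbb R^4$, $P=\mathbb R^2_+$, $Q=0$ and $T=Df$, where
$$2f_1(x)=x_1^2+x_2^2+\varepsilon(x_3^2+x_4^2),$$
$$2f_2(x)=\varepsilon\big((x_1-3)^2+x_2^2\big)+(x_3-3)^2+x_4^2 .$$
For $0\le\lambda\le1$, the function $(1-\lambda)f_1+\lambda f_2$ is minimized on $X$ at $x_\lambda=(3\alpha,0,3\beta,0)$, where
$$\alpha=\frac{\lambda\varepsilon}{1-\lambda+\lambda\varepsilon},\qquad\beta=\frac{\lambda}{(1-\lambda)\varepsilon+\lambda}.$$
We have $\alpha\le\varepsilon$ if $\lambda\le\frac12$, and $1-\beta\le\varepsilon$ if $\lambda\ge\frac12$. So $x_\lambda$ lies within $3\varepsilon$ of the broken line $\Gamma$ with successive vertices
$$p_0=0,\qquad p_1=(0,0,3,0),\qquad p_2=(3,0,3,0).$$

Put $u_\varepsilon=(0,7\varepsilon,2,1)$ and $w_\varepsilon=(1,-1,3,-7\varepsilon)$. Then $Df_1(u_\varepsilon)=\varepsilon\varphi$ and $Df_2(w_\varepsilon)=\varepsilon\psi$, where
$$\varphi=(0,7,2,1),\qquad\psi=(-2,-1,0,-7).$$
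The vectors
$$v_1=p_1-u_0,\quad v_2=p_2-u_0,\quad v_3=p_1-w_0,\quad v_4=p_0-w_0$$
form a basis. On them $\varphi$ takes the values $1,1,7,1$, and $\psi$ takes the values $7,1,1,1$.

Let $v=\sum v_i$, and let $C$ be the simplicial cone generated by the vectors $v_i-v/10$. Then $v_i\in\operatorname{int}C$ and $\varphi,\psi\in C^*$. Take $a=-tv$ with $t$ so large that $\Gamma$, $u_0$ and $w_0$ lie in $a+\operatorname{int}C$.

For small $\varepsilon>0$, the solutions of (VVIP) are exactly the points $x_\lambda$, and both $u_\varepsilon$ and $w_\varepsilon$ are feasible. The segment from $p_0$ to $p_1$ lies in $w_0+\operatorname{int}C$, and the segment from $p_1$ to $p_2$ lies in $u_0+\operatorname{int}C$. By compactness, for small $\varepsilon$ every $x_\lambda$ lies in $w_\varepsilon+\operatorname{int}C$ or in $u_\varepsilon+\operatorname{int}C$. Thus (VVIP) and (WMEP) have no common solution.

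## 5. THE CASE OF MONOTONE MAPS ON REPRODUCING CONES

In this section the order intervals may be unbounded, as they are in Sobolev spaces. Lemma 2.1 no longer supplies minimal elements. We therefore state conditions (i) and (ii) of Theorem 2.1 in their majorization form.

A map $A:X\to X^*$ is *coercive* if $(Ax,x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is *hemicontinuous* if $t\mapsto(A(x+ty),z)$ is continuous for all $x,y,z$.

**Theorem 5.1.** *Let $X$ be reflexive and let $C$ be reproducing. Suppose that $T_s$ is strictly monotone, hemicontinuous and coercive for every $s\in B$. The following are equivalent:*

(i) *for all data, every feasible point majorizes a solution of* (VCP);

(ii) *for all data, every feasible point majorizes a solution of* (VVIP);

(iii) *$X$ is a vector lattice and $T$ is a Z-map.*

Fix $s\in B$ and write $A=T_s$. We first collect the standard facts that we need.

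Monotonicity gives $2(Ax,x-x_0)\ge(Ax,x)+(A(2x_0),x-2x_0)$. Hence $(Ax,x-x_0)/\|x\|\to\infty$ for every $x_0$.

By the Browder–Hartman–Stampacchia theorem [11], for each $q\in X^*$ and each nonempty closed convex $K\subset X$ there is a unique $x\in K$ with $(Ax-q,y-x)\ge0$ for all $y\in K$. By Minty's lemma, it is also the unique $x\in K$ such that
$$(Ay-q,y-x)\ge0\qquad\text{for all }y\in K.\tag{5.1}$$
We call it the solution for $(K,q)$. For $K=a\pm C$ we denote it by $J^\pm(a,q)$. Thus $x=J^\pm(a,q)$ means
$$\pm(x-a)\ge0,\qquad\pm(Ax-q)\ge0,\qquad(Ax-q,x-a)=0 .$$
We have
$$q_n\to Aa\ \text{in norm}\quad\Longrightarrow\quad J^\pm(a,q_n)\to a\ \text{weakly}.\tag{5.2}$$
Indeed, the sequence is bounded by coercivity. By (5.1), each of its weak cluster points equals $J^\pm(a,Aa)=a$.

Since $C$ is pointed and $X$ is reflexive, $C^*-C^*$ is norm dense in $X^*$.

Finally, since $C-C=X$, the sum rule of H. Attouch and H. Brezis [3] applies to the indicator functions of $C$ and $w+C$. It says that if $r\in X^*$ attains its minimum on $C\cap(w+C)$ at $z$, then
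$$r=r_1+r_2,\qquad r_1,r_2\in C^*,\qquad r_1(z)=r_2(z-w)=0.\tag{5.3}$$

In Propositions 5.1–5.5 we assume the hypotheses of Theorem 5.1 and its condition (i). The first gives a comparison principle and inequalities of the type introduced by H. Lewy and G. Stampacchia [14].

**Proposition 5.1.**

(1) *If $u\ge a$ and $Au\ge q$, then $J^+(a,q)\le u$.*

(2) *If $f\ge Aa$ and $f\ge q$, then $AJ^+(a,q)\le f$.*

(3) *If $f\le Aa$ and $f\le q$, then $AJ^-(a,q)\ge f$.*

*Proof.* We first show that, for $x\le y$ and $\varphi\in X^*$,
$$\varphi\ge0\text{ on }[0,y-x]\quad\text{and}\quad\varphi+Ay-Ax\ge0\qquad\Longrightarrow\qquad\varphi\in C^*.\tag{5.4}$$
Take the obstacle $x$ and $Q=T(x)-e\otimes\varphi$. Then $y$ is feasible, so it majorizes a solution $x+d$ of (VCP). For some $\tau\in B$,
$$(T_\tau(x+d)-T_\tau(x),d)+\varphi(d)\le0 .$$
Since $\varphi(d)\ge0$, strict monotonicity gives $d=0$. Thus $x$ is feasible, which means that $\varphi\in C^*$.

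(1) Let $z$ be the solution for $([a,u],q)$. Apply (5.4) to $z\le u$ and $\varphi=Az-q$. This gives $Az\ge q$. Since also $(Az-q,z-a)\le0$, we have $z=J^+(a,q)$.

(2) Let $z=J^+(a,q)$. Then $Az-q$ vanishes on $[0,z-a]$. Apply (5.4) to $a\le z$ and $\varphi=f-Az$.

(3) Let $z=J^-(a,q)$. Then $Az-q$ vanishes on $[0,a-z]$. Apply (5.4) to $z\le a$ and $\varphi=Az-f$. ∎

The next proof adapts the alternating sweeping method of potential theory.

**Proposition 5.2.** *$C^*-C^*$ is a vector lattice.*

*Proof.* The cone $C^*$ is pointed because $C$ is reproducing. Let $f,g\in C^*-C^*$. Put $q_n=f$ for even $n$ and $q_n=g$ for odd $n$. Choose $x_0$ with $Ax_0=f$, and define
$$x_n=J^+(x_{n-1},q_n),\qquad n\ge1.$$

Let $w$ be any upper bound of $f$ and $g$. By Proposition 5.1(2) and induction, $q_n\le Ax_n\le w$. The sequence $x_n$ increases, so $(Ax_n,x_n-x_0)\le w(x_n-x_0)$. Hence it is bounded, and it converges weakly to its supremum $x$.

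For $c\in C$ and $t>0$, monotonicity gives
$$(A(x+tc),x+tc-x_n)\ge(Ax_n,x+tc-x_n)\ge q_n(x-x_n)+t\,q_n(c),$$
$$(A(x-tc),x-tc-x_n)\ge(Ax_n,x-tc-x_n)\ge q_n(x-x_n)-t\,w(c).$$
Let $n\to\infty$ through even and through odd values, divide by $t$, and let $t\to0$. We obtain $f,g\le Ax\le w$. Since $x$ does not depend on $w$, we conclude that $Ax=f\vee g$. ∎

**Proposition 5.3.** *Let $w\in X$ and $q\in X^*$, put $U=C\cap(w+C)$, and let $z$ be the solution for $(U,q)$.*

(1) *If $p\in U$ and $Ap\ge q$, then $z\le p$.*

(2) *If $f\ge Aw$ and $f\ge q$, then $(Az,z)\le f(z)$.*

*Proof.* Write $Az-q=r_1+r_2$ as in (5.3).

(1) Let $y=J^-(p,Az)$ and $\mu=Az-Ay$. Then $\mu\ge0$ and $\mu(p-y)=0$. Proposition 5.1(3) gives $Ay\ge q$, so $\mu\le r_1+r_2$. By Proposition 5.2 and the Riesz decomposition property, $\mu=\mu_1+\mu_2$ with $0\le\mu_i\le r_i$. Hence $\mu_1(z)=\mu_2(z-w)=0$, and
$$(Az-Ay,z-y)=\mu(z-p)=-\mu_1(p)-\mu_2(p-w)\le0 .$$
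Therefore $z=y\le p$.

(2) We have $z=J^+(w,q+r_1)$. Proposition 5.1(2) gives $Az\le f+r_1$. Evaluate both sides at $z\ge0$. ∎

**Proposition 5.4.** *$X$ is a vector lattice.*

*Proof.* Fix $u\in X$. Choose $f_n\in C^*-C^*$ with $f_n\to Au$ and $\|f_n\|\le\|Au\|+1$. Put $w_n=J^-(u,f_n)$, so that $w_n\le u$ and $Aw_n\le f_n$. By coercivity there is $R$ such that $(Ax,x)\le(\|Au\|+1)\|x\|$ implies $\|x\|\le R$.

The set $\{u,0\}$ has upper bounds, since $C$ is reproducing. Let $p^1,\dots,p^m$ be finitely many of them. Choose $g^i_n\in C^*-C^*$ with $g_n^i\to Ap^i$, and put $p_n^i=J^+(p^i,g_n^i)$. Let $q_n$ be a common lower bound of $f_n,g_n^1,\dots,g_n^m$. Let $z_n$ be the solution for $(C\cap(w_n+C),q_n)$. Proposition 5.3 gives
$$z_n\le p_n^i\quad(1\le i\le m),\qquad\|z_n\|\le R .$$

By (5.2), $w_n\to u$ and $p_n^i\to p^i$ weakly. So a weak cluster point of $z_n$ is an upper bound of $\{u,0\}$, has norm at most $R$, and lies below every $p^i$.

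The number $R$ does not depend on the $p^i$. By weak compactness of the ball of radius $R$, some upper bound of $\{u,0\}$ lies below all upper bounds. Thus $u\vee0$ exists. ∎

**Proposition 5.5.** *If $h\perp k$, then $(A(x+h)-Ax,k)\le0$ for all $x\in X$.*

*Proof.* By Proposition 5.4, $k=(k-h)\vee0$. So every $\ell\in C^*$ attains its minimum on $C\cap(k-h+C)$ at $k$. By (5.3),
$$\ell=\ell_1+\ell_2,\qquad\ell_1,\ell_2\in C^*,\qquad\ell_1(k)=\ell_2(h)=0.$$
Write $J^+(x,A(x+h)-\ell_1)=x+d_\ell$. Proposition 5.1(1) gives $d_\ell\in[0,h]$, so $\ell_1(d_\ell)=\ell(d_\ell)$. By complementarity and monotonicity,
$$0\le\ell(d_\ell)=(A(x+h)-A(x+d_\ell),d_\ell)\le(A(x+h)-Ax,d_\ell).$$
Coercivity shows that the vectors $d_\ell$ are bounded. Hence $\ell(d_\ell)\le M$ for a constant $M$ independent of $\ell$.

If $\ell_0\in C^*$ and $\ell\ge N\ell_0$, then $0\le\ell_0(d_\ell)\le M/N$. Since $C^*-C^*$ is dense, the net $d_\ell$, indexed by the directed set $C^*$, converges weakly to $0$.

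Apply (5.1) with $y=x+tk$, where $t>0$. Since $\ell_1(tk-d_\ell)\le0$, we get
$$(A(x+tk)-A(x+h),tk-d_\ell)\ge0 .$$
Pass to the limit in $\ell$, divide by $t$, and let $t\to0$. ∎

*Proof of Theorem 5.1.* Clearly (ii) implies (i). Since $s$ was arbitrary, Propositions 5.4 and 5.5 show that (i) implies (iii).

That (iii) implies (ii) is the classical argument of [7, 16]. Let $u\in\mathcal F_s$, and put $x=J^+(a,Q_s)$ and $w=x\wedge u$. Since $x-w\in[0,x-a]$, the functional $Ax-Q_s$ vanishes at $x-w$. Hence $(Ax-Au,x-w)\le0$. Since $u-w\perp x-w$, we also have $(Au-Aw,x-w)\le0$. Adding these inequalities and using strict monotonicity, we obtain $x=w\le u$. The point $x$ solves (CP)$_s$, and hence (VVIP). ∎

*Remark.* Order $H^2(0,1)$ pointwise, and let $T$ be its Riesz map. Disjoint nonnegative functions have product zero and are therefore orthogonal. So $T$ is an admissible Z-map. But $H^2(0,1)$ is not a lattice, and Theorem 5.1 shows that for some data the solution is not the least feasible point. Thus the lattice condition cannot be omitted from Theorem 5.1(iii), and the weak compactness of order intervals cannot be omitted from Theorem 2.1.
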